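# On the number of measurements in compressed sensing with accuracy 1+ε

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In compressed sensing a vector $u\in\mathbb R^m$ is reconstructed from $n$ linear measurements $\Phi u$, with $n$ much smaller than $m$. The error is compared with the error of best $k$-term approximation
$$\sigma_k(u)_1:=\min\{\|u-w\|_1:\ |\operatorname{supp}w|\le k\}.$$
A constant multiple of $\sigma_k(u)_1$ can be guaranteed with $n\asymp k\ln(em/k)$. This paper concerns the cost of bringing that constant close to one.

Let $n(m,k,\varepsilon)$ be the least $n$ for which there exist a real $n\times m$ matrix $\Phi$ and an arbitrary map $\Delta:\mathbb R^n\to\mathbb R^m$ such that
$$\|u-\Delta(\Phi u)\|_1\le(1+\varepsilon)\,\sigma_k(u)_1\qquad\text{for all }u\in\mathbb R^m.\tag{1.1}$$
Unless stated otherwise, we assume
$$0<\varepsilon\le 1/10,\qquad m\ge k/\varepsilon^2,\tag{1.2}$$
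and we write $K:=\ln(e\varepsilon^2m/k)\ge1$. For smaller $m$ the order of $n(m,k,\varepsilon)$ is $m$. The letters $c,C$ denote positive absolute constants.

We begin with upper bounds. By the theorem of Kashin [K] and Garnaev and Gluskin [GG], for all $n<m$ there is an $n\times m$ matrix whose null space $\mathcal N(\Phi)$ satisfies
$$\|x\|_2\le C\big(\ln(em/n)/n\big)^{1/2}\|x\|_1,\qquad x\in\mathcal N(\Phi).\tag{1.3}$$
Kashin and Temlyakov [KT] called (1.3) the Width Property. They proved that it is equivalent to optimal $\ell_2$-error bounds for $\ell_1$-minimization. Their argument passes through the null space constant (see also [Do], [CDD])
$$\nu_k(\Phi):=\max_{|T|\le k}\ \sup_{x\in\mathcal N(\Phi)\setminus\{0\}}\frac{\|x_T\|_1}{\|x\|_1},$$
where $x_T$ is the restriction of $x$ to $T$. As in Lemma 2.2 of [KT], the Width Property gives
$$\nu_k(\Phi)\le C\big(k\ln(em/n)/n\big)^{1/2}.\tag{1.4}$$
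Together with Lemma 2.1 below, this yields
$$n(m,k,\varepsilon)\le C\varepsilon^{-2}kK.\tag{1.5}$$
Expander graphs give the similar bound $C\varepsilon^{-2}k\ln(m/k)$, see [IR].

We turn to lower bounds. For fixed $\varepsilon$ the order $k\ln(m/k)$ is necessary ([GG], [FPRU], [DIPW]). Nelson, Nguyen and Woodruff [NNW] proved
$$n(m,k,\varepsilon)\ge c\big(\varepsilon^{-2}k+\varepsilon^{-1}k\ln(\varepsilon m/k)\big).\tag{1.6}$$
To our knowledge this is the best bound available for general $k$; see also [LN]. In (1.6) the factor $\varepsilon^{-2}$ and the logarithm occur in different terms. The ratio of (1.5) to (1.6) is of order $\min(1/\varepsilon,K)$. So it remained open whether the leading term for large $m/k$ grows like $\varepsilon^{-1}$ or like $\varepsilon^{-2}$.

For $k=1$ the problem is that of the width of the octahedron in $\ell_\infty$. There Gluskin [G] and Alon [A] obtained the lower bound $c\,\varepsilon^{-2}\ln m/\ln(1/\varepsilon)$.

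We now describe our results. In Section 2 we prove that, under (1.2),
$$n(m,k,\varepsilon)\ \ge\ \frac{k\ln(m/k)}{128\,\varepsilon^2\ln(1/\varepsilon)}.\tag{1.7}$$
Thus the correct exponent is 2 for every $k$. Matrices with the Width Property are optimal for (1.1), among all matrices and all decoders, up to a factor $C\ln(1/\varepsilon)$.

When $\varepsilon$ is a fixed power of $k/m$, (1.7) gives only the first term of (1.6). In Section 3 we prove, by a different method and again under (1.2), a bound with no loss in $\varepsilon$:
$$n(m,k,\varepsilon)\ \ge\ c\,\varepsilon^{-2}k\,\min\Big\{k,\ \big(K/\ln(eK)\big)^{1/2}\Big\}.\tag{1.8}$$
In particular, $O(k/\varepsilon^2)$ measurements never suffice when $k$ and $K$ both tend to infinity.

For $k\ge K^{1/2}$, the two bounds reduce the gap from $\min(1/\varepsilon,K)$ to
$$C\min\big\{\ln(1/\varepsilon),\ (K\ln(eK))^{1/2}\big\}.$$
We do not determine the exact order. We expect (1.5) to be sharp for $k\ge K$, but we have not proved this.

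## 2. New results

The first two lemmas are standard. They reduce (1.1) to approximation in the uniform norm.

**Lemma 2.1.** *If (1.1) holds, then $\nu_k(\Phi)\le\varepsilon$. If $\nu_k(\Phi)\le\varepsilon/12$, then (1.1) holds for the decoder that performs $\ell_1$-minimization and keeps the $k$ largest coordinates.*

*Proof.* Taking $u=0$ in (1.1) gives $\Delta(0)=0$. Hence for $x\in\mathcal N(\Phi)$ and $|T|\le k$,
$$\|x\|_1\le(1+\varepsilon)(\|x\|_1-\|x_T\|_1).$$
This proves the first assertion.

For the second, let $u'$ minimize the $\ell_1$-norm subject to $\Phi u'=\Phi u$. Put $h:=u-u'$ and $\sigma:=\sigma_k(u)_1$. Let $T$ and $T'$ index the $k$ largest coordinates of $u$ and $u'$. From $\|u'\|_1\le\|u\|_1$ we get $\|h\|_1\le2\|h_T\|_1+2\sigma$, see [KT, (2.6)]. So $\|h\|_1\le4\sigma$. Since $\|u'_T\|_1\le\|u'_{T'}\|_1$,
$$\|u-u'_{T'}\|_1=\|h_{T'}\|_1+\sigma+\|u_T\|_1-\|u_{T'}\|_1\le\sigma+\|h_T\|_1+2\|h_{T'}\|_1\le(1+12\nu_k(\Phi))\sigma.\qquad\square$$

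Let $L$ be the row space of $\Phi$ and $V_k:=\{s:\|s\|_\infty\le1,\ \|s\|_1\le k\}$.

**Lemma 2.2.** *One has $\nu_k(\Phi)=\max_{s\in V_k}\min_{v\in L}\|s-v\|_\infty$.*

*Proof.* By duality, the inner minimum is the maximum of $\langle s,x\rangle$ over $x\in\mathcal N(\Phi)$ with $\|x\|_1\le1$. Also $\max_{s\in V_k}\langle s,x\rangle=\max_{|T|\le k}\|x_T\|_1$. $\square$

Therefore the infimum of $\nu_k(\Phi)$ over $n\times m$ matrices is the Kolmogorov width $d_n(V_k,\ell_\infty)$.

The next proof extends the entrywise power argument of Alon [A]. The new point is to multiply the values of *one* approximant at $k$ different coordinates. The resulting polynomial has $k$ times the degree but still only $n$ variables. This produces the factor $k$, however the approximant depends on the support.

**Theorem 2.1.** *Assume (1.2). If an $n\times m$ matrix $\Phi$ satisfies $\nu_k(\Phi)\le\varepsilon$, then*
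$$n\ge\frac{k\ln(m/k)}{128\,\varepsilon^2\ln(1/\varepsilon)}\ge\frac{k}{64\,\varepsilon^2}.\tag{2.1}$$
*In particular, (1.7) holds.*

*Proof.* Put $M:=\lfloor m/k\rfloor\ge100$ and $\theta:=\max(\varepsilon,M^{-1/2})$. Then $\theta\le1/10$ and $\theta^2\le2\varepsilon^2$. Let
$$r:=\Big\lfloor\frac{\ln M}{2\ln(1/\theta)}\Big\rfloor\ge1,\qquad\vartheta:=\frac{\theta}{1-\theta}.$$
Then $\vartheta^{2r}\ge\theta^{2r}\ge1/M$.

Fix disjoint sets $I_1,\dots,I_k\subset\{1,\dots,m\}$ of size $M$, and let $I:=I_1\times\dots\times I_k$. For $a\in I$, Lemma 2.2 provides $v_a\in L$ within uniform distance $\theta$ of the indicator of $\{a_1,\dots,a_k\}$. Define an $M^k\times M^k$ matrix by
$$R(a,b):=\prod_{l=1}^k\Big(\frac{v_a(b_l)}{v_a(a_l)}\Big)^r,\qquad a,b\in I.$$

For fixed $b$, the function $v\mapsto\prod_lv(b_l)^r$ is a homogeneous polynomial of degree $kr$ on $L$, and $\dim L\le n$. The denominators only rescale the rows of $R$. Hence
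$$\operatorname{rank}R\le\binom{n+kr-1}{kr}\le\Big(e\Big(1+\frac n{kr}\Big)\Big)^{kr}.\tag{2.2}$$

On the other hand, $R(a,a)=1$ and
$$\sum_bR(a,b)^2=\prod_{l=1}^k\sum_{i\in I_l}\Big(\frac{v_a(i)}{v_a(a_l)}\Big)^{2r}\le(1+M\vartheta^{2r})^k\le(2M\vartheta^{2r})^k.$$
Every real square matrix satisfies
$$(\operatorname{tr}R)^2\le\operatorname{rank}R\cdot\sum_{a,b}R(a,b)^2.$$
Therefore $\operatorname{rank}R\ge(2\vartheta^{2r})^{-k}$. Comparing this with (2.2), we obtain
$$\frac n{kr}\ge\frac1{2e\vartheta^2}-1\ge\frac{0.81}{2e\theta^2}-1\ge\frac1{8\theta^2}\ge\frac1{16\varepsilon^2}.$$
Finally,
$$r\ge\frac{\ln M}{4\ln(1/\theta)}\ge\frac{\ln(m/k)}{8\ln(1/\varepsilon)}.$$
This gives the first inequality in (2.1). The second follows from (1.2), and (1.7) follows from Lemma 2.1. $\square$

If $\nu_k(\Phi)\le\varepsilon\le1/10$ but $k\le m<k/\varepsilon^2$, then $n\ge m/100$. Indeed, for $m\ge100k$ apply (2.1) with $(k/m)^{1/2}$ in place of $\varepsilon$. For $m<100k$ use $n\ge k$, which follows from $\nu_k(\Phi)<1$.

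We can now say how far (1.4) is from optimal.

**Corollary 2.1.** *Let $n<m/100$ and $z:=n/(k\ln(em/n))\ge1$. Then*
$$c\,(z\ln(ez))^{-1/2}\le d_n(V_k,\ell_\infty)\le Cz^{-1/2}.$$

*Proof.* The upper bound is (1.4). For the lower bound let $\varepsilon:=\nu_k(\Phi)$. We may assume $\varepsilon\le1/10$. By the preceding remark, (1.2) holds. Since $k\le n$, (2.1) gives $\varepsilon^2\ln(1/\varepsilon)\ge1/(256z)$. Hence $\varepsilon\ge1/(256z)$, and so $\varepsilon^2\ge1/(256z\ln(256z))$. $\square$

**Remark 2.1.** The proof of Theorem 2.1 uses only supports with one point in each $I_l$. For such supports the factor $\ln(1/\varepsilon)$ cannot be removed. If $M\le\varepsilon^{-\lambda}$, the construction in [De] gives $M$ unit vectors in dimension $O_\lambda(\varepsilon^{-2})$ with pairwise inner products at most $\varepsilon$ in absolute value. A block diagonal matrix made of $k$ copies handles all these supports with $O_\lambda(k\varepsilon^{-2})$ rows. To go further in this range, the supports must be adapted to the matrix.

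## 3. A lower bound with no loss in ε

**Theorem 3.1.** *Assume (1.2). If an $n\times m$ matrix $\Phi$ satisfies $\nu_k(\Phi)\le\varepsilon$, then*
$$n\ge c\,\varepsilon^{-2}k\,\min\{k,\ (K/\ln(eK))^{1/2}\}.$$
*In particular, (1.8) holds.*

We first find a measure on the columns whose covariance is stable under moderate reweighting. We then draw one column at random, together with a signed support correlated with it. The errors caused by the individual points of the support add up at that column.

The correlated distribution is a version of the classical Riesz product. The use of a bounded potential to reach a stable measure is in the spirit of correlation rounding [BRS].

Deleting dependent rows, we may assume that $\Phi$ has rank $n$. Let $a_1,\dots,a_m\in\mathbb R^n$ be its columns, and let $|\cdot|$ be the Euclidean norm. Put
$$\rho:=\max(1,\varepsilon^2n/k),\qquad\gamma:=10^{-4}/\rho,\qquad D:=1100\rho,$$
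$$J:=\lceil\gamma^{-1}\ln(1+1/\gamma)\rceil,\qquad\alpha:=e^{JD}/m.$$
We will derive a contradiction from the two assumptions
$$\rho\le k/1024,\qquad\alpha\le\varepsilon^2/(10\rho k).\tag{3.1}$$
Note that $\varepsilon^2/k\le\rho/n$. So (3.1) implies $\alpha\le\varepsilon^2/k$, $\alpha n\le1/10$ and $\alpha k\le1/10$.

Let $\mu$ be the uniform measure on $\{1,\dots,m\}$. For a probability measure $\omega$ on this set, denote
$$\Sigma_\omega:=\sum_y\omega(y)a_ya_y^{T},\qquad A_\omega:=\Sigma_\omega+\gamma\Sigma_\mu.$$

**Lemma 3.1.** *There is a probability measure $\pi$ with the following property. Every probability measure $\omega\le e^D\pi$ satisfies $\max_y\omega(y)\le\alpha$ and*
$$\ln\det A_\omega\ge\ln\det A_\pi-\gamma n.\tag{3.2}$$

*Proof.* Let $\Psi_i$ be the minimum of $\ln\det A_\omega$ over probability measures $\omega\le e^{iD}\mu$. We have $A_\mu=(1+\gamma)\Sigma_\mu$ and $A_\omega\succeq\gamma\Sigma_\mu$. Hence
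$$\Psi_0-\Psi_J\le n\ln(1+1/\gamma)\le J\gamma n.$$
So $\Psi_{i+1}\ge\Psi_i-\gamma n$ for some $i<J$. Take for $\pi$ a minimizer defining $\Psi_i$. $\square$

Replace $\Phi$ by $A_\pi^{-1/2}\Phi$. This changes neither the null space nor (3.2), and now $A_\pi=I$. In particular, $\Sigma_\pi\preceq I$, $\gamma\Sigma_\mu\preceq I$ and $\mathbb E_\pi|a_y|^2\le n$.

Let $G:=\{y:|a_y|^2\le4n\}$. We claim that
$$b:=\pi(G^c)\le\gamma/3.\tag{3.3}$$
By Markov's inequality $b\le1/4$. Let $\omega$ be $\pi$ conditioned on $G$, so that $\omega\le e^D\pi$. Then (3.2) gives
$$-\gamma n\le\ln\det A_\omega\le\operatorname{tr}(\Sigma_\omega-\Sigma_\pi)\le\frac{b\operatorname{tr}\Sigma_\pi-4bn}{1-b}\le-3bn,$$
which is (3.3).

A *signed point* is a pair $z=(x,\eta)$ with $x\in\{1,\dots,m\}$ and $\eta=\pm1$. We call a random signed point *standard* if $x$ has law $\pi$ and $\eta$ is an independent uniform sign.

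For a $k$-tuple $\mathbf z$ of signed points define $s(\mathbf z)\in V_k$ by
$$s(\mathbf z)_y:=\operatorname{sign}\sum_{i:\,x_i=y}\eta_i,\qquad\operatorname{sign}0:=0.$$
By Lemma 2.2 there is $t(\mathbf z)\in\mathbb R^n$, depending only on $s(\mathbf z)$, such that the error
$$F(\mathbf z,y):=\langle t(\mathbf z),a_y\rangle-s(\mathbf z)_y$$
satisfies $|F(\mathbf z,y)|\le\varepsilon$ for all $y$. All three functions $s,t,F$ are symmetric in the points of $\mathbf z$.

Let $q:=\lfloor k/2\rfloor\ge k/3$. Let $Z$ be any $(q-1)$-tuple of signed points, and let $W$ consist of $k-q$ independent standard points. Define
$$g_Z(x):=\tfrac12\,\mathbb E_W\big[t(Z,(x,1),W)-t(Z,(x,-1),W)\big]\in\mathbb R^n.$$
Define $e_Z(x,y)$ and $d_Z(x,y)$ by the same formula, with $F(\cdot,y)$ and $s(\cdot)_y$ in place of $t$. Thus
$$\langle g_Z(x),a_y\rangle=e_Z(x,y)+d_Z(x,y).$$
We have $d_Z(x,y)=0$ for $x\ne y$, and $0\le d_Z(x,x)\le1$. Below, $\mathbb E_x$ means expectation over $x\sim\pi$.

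**Lemma 3.2.** *For every $Z$ and every $y$,*
$$\mathbb E_x\,e_Z(x,y)^2\le2\rho/n,\qquad\mathbb E_x\langle g_Z(x),a_y\rangle^2\le6\rho/n,\qquad\mathbb E_x\langle g_Z(x),a_x\rangle\ge0.8.$$

*Proof.* With $Z$ and $y$ fixed, $F$ is a symmetric function of $k-q+1\ge k/2$ independent standard points $(x_i,\eta_i)$. The functions $\eta_ie_Z(x_i,y)$ are pairwise orthogonal. The inner product of each of them with $F$ equals its squared norm. Bessel's inequality gives
$$\mathbb E_xe_Z(x,y)^2\le2\varepsilon^2/k\le2\rho/n.$$
The second bound follows, because $\mathbb E_xd_Z(x,y)^2\le\pi(y)\le\alpha\le\rho/n$.

The point $x$ occurs in $Z$ or $W$ with probability at most $k\alpha$. Therefore $\mathbb E_xd_Z(x,x)\ge1-k\alpha\ge0.9$. Since $|e_Z|\le\varepsilon\le0.1$, the third bound follows. $\square$

We now construct the correlated support. Put
$$\xi(x,y):=n^{-1/2}\langle a_x,a_y\rangle,\qquad h(x,y):=\xi(x,y)\mathbf 1_G(y),\qquad\beta:=16(\rho/k)^{1/2}.$$
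Then $\mathbb E_xh(x,y)^2\le4$ for every $y$, and $\beta\le1/2$ by (3.1). Define
$$w_y(x,\eta):=1+\beta\big(|h(x,y)|-\mathbb E_x|h(x,y)|\big),\qquad p_y(x,\eta):=w_y(x,\eta)+\beta\eta\,h(x,y).$$
Both functions are nonnegative and have mean one, so they are densities with respect to the standard law. Their second moments under that law are at most $1+8\beta^2$.

For $0\le l\le q$ consider the following experiment. Draw $Y$ from $\pi$. Given $Y$, draw $z_1,\dots,z_k$ independently, where

- $z_i$ has density $p_Y$ for $i\le l$;
- $z_i$ has density $w_Y$ for $l<i\le q$;
- $z_i$ is standard for $i>q$.

Let $H_l:=\mathbb E\,F(\mathbf z,Y)$. Clearly $|H_l|\le\varepsilon$.

**Lemma 3.3.** *For $1\le l\le q$ one has $H_l-H_{l-1}\ge0.4\,\beta n^{-1/2}$.*

*Proof.* Let $Z:=(z_i)_{i\le q,\,i\ne l}$. The pair $(Y,Z)$ has the same law in experiments $l$ and $l-1$, and only the density of $z_l$ changes. Hence
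$$H_l-H_{l-1}=\beta Q,\qquad Q:=\mathbb E_{Y,Z}\,\mathbb E_x\,h(x,Y)e_Z(x,Y).\tag{3.4}$$

We first study the conditional law of $Y$ given $Z$. Let $f(Z,y)$ be the density of $Z$ given $Y=y$, with respect to independent standard points. Put $\bar f(Z):=\sum_y\pi(y)f(Z,y)$. The conditional law in question is $\pi(y)f(Z,y)/\bar f(Z)$. In our experiment,
$$\mathbb Ef(Z,Y)\le(1+8\beta^2)^q\le e^{1024\rho},\qquad\mathbb P(\bar f(Z)<\gamma)\le\gamma.$$
Call $(Z,y)$ *bad* if $y\notin G$, or $\bar f(Z)<\gamma$, or $f(Z,y)>e^{1024\rho}/\gamma$. By (3.3) and Markov's inequality, $(Z,Y)$ is bad with probability at most $3\gamma$.

Let $\omega'_Z$ be the conditional law of $Y$ restricted to those $y$ for which $(Z,y)$ is not bad. Let $b_Z$ be its missing mass, and put
$$\omega_Z:=\omega'_Z+b_Z\pi.$$
This is a probability measure, and $\omega_Z\le(e^{1024\rho}\gamma^{-2}+1)\pi\le e^D\pi$. So Lemma 3.1 applies to it. Also $\mathbb Eb_Z\le3\gamma$ and $\mathbb E\omega_Z\le(1+3\gamma)\pi$.

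Write $A:=A_{\omega_Z}$ and $\psi(\lambda):=\lambda-1-\ln\lambda\ge0$. We have $\mathbb E\operatorname{tr}(A-I)\le3\gamma n$, and $\ln\det A\ge-\gamma n$ by (3.2). Therefore
$$\mathbb E\operatorname{tr}\psi(A)\le4\gamma n.\tag{3.5}$$

Next we replace the conditional law in (3.4) by $\omega_Z$. By Lemma 3.2 and the Cauchy–Schwarz inequality,
$$|\mathbb E_xh(x,y)e_Z(x,y)|\le2(2\rho/n)^{1/2}\quad\text{for every }y,$$
$$\Big|\mathbb E_x\sum_y\pi(y)\xi(x,y)e_Z(x,y)\Big|\le(2\rho/n)^{1/2}.$$
In the second line we used $\mathbb E_x\sum_y\pi(y)\xi(x,y)^2=n^{-1}\operatorname{tr}\Sigma_\pi^2\le1$. Since $h=\xi$ on the support of $\omega'_Z$, we obtain
$$n^{1/2}Q\ge\mathbb E_Z\mathbb E_x\sum_y\omega_Z(y)\langle a_x,a_y\rangle\,e_Z(x,y)-13\gamma\rho^{1/2}.$$

Substitute $e_Z(x,y)=\langle g_Z(x),a_y\rangle-d_Z(x,y)$. The contribution of $d_Z$ is at most
$$\mathbb E_Z\mathbb E_x\,\omega_Z(x)|a_x|^2\le\alpha n\le0.1.$$
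Writing $g:=g_Z(x)$, we arrive at
$$n^{1/2}Q\ge\mathbb E\,g^T\Sigma_{\omega_Z}a_x-0.1-13\gamma\rho^{1/2}.\tag{3.6}$$

We decompose
$$g^T\Sigma_{\omega_Z}a_x=\langle g,a_x\rangle+g^T(A-I)a_x-\gamma\,g^T\Sigma_\mu a_x.\tag{3.7}$$
The first term has mean at least $0.8$ by Lemma 3.2.

For the second term, note that $\psi(\lambda)\ge(\sqrt\lambda-1)^2$, and so $(\lambda-1)^2\le2(\lambda+1)\psi(\lambda)$. Hence
$$|g^T(A-I)a_x|\le\big(g^T(A+I)g\big)^{1/2}\big(2a_x^T\psi(A)a_x\big)^{1/2}.$$
Lemma 3.2 gives $\mathbb E_xg^TA_\omega g\le12\rho/n$ for every probability measure $\omega$. We apply this to $\omega_Z$ and to $\pi$, recalling that $A_\pi=I$. Also $\mathbb E_xa_x^T\psi(A)a_x\le\operatorname{tr}\psi(A)$, because $\Sigma_\pi\preceq I$. With (3.5) this gives
$$\mathbb E|g^T(A-I)a_x|\le(24\rho/n)^{1/2}(8\gamma n)^{1/2}\le14(\gamma\rho)^{1/2}.$$

For the third term, Lemma 3.2 and $\gamma\Sigma_\mu\preceq I$ give
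$$\gamma\,\mathbb E|g^T\Sigma_\mu a_x|\le(\gamma\,\mathbb Eg^T\Sigma_\mu g)^{1/2}(\gamma\,\mathbb Ea_x^T\Sigma_\mu a_x)^{1/2}\le(6\gamma\rho/n)^{1/2}n^{1/2}\le3(\gamma\rho)^{1/2}.$$

Since $\gamma\rho=10^{-4}$, (3.6) and (3.7) yield
$$n^{1/2}Q\ge0.8-0.1-30(\gamma\rho)^{1/2}=0.4.\qquad\square$$

*Proof of Theorem 3.1.* Under (3.1), summing Lemma 3.3 over $l$ gives
$$2\varepsilon\ge H_q-H_0\ge0.4\cdot\frac k3\cdot16\Big(\frac{\rho}{kn}\Big)^{1/2}>2\Big(\frac{\rho k}{n}\Big)^{1/2}\ge2\varepsilon.$$
This is a contradiction, so one of the assumptions in (3.1) fails.

If the first fails, then $\rho>k/1024$. If the second fails, then, since $\alpha=(\varepsilon^2/k)e^{JD+1-K}$,
$$K<JD+1+\ln(10\rho)\le C\rho^2\ln(e\rho).$$
In both cases $\rho\ge c\min\{k,(K/\ln(eK))^{1/2}\}$. By (2.1), $\rho\le64\,\varepsilon^2n/k$, which proves the bound on $n$. Lemma 2.1 then gives (1.8). $\square$

## References

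[A] N. Alon, *Perturbed identity matrices have high rank: proof and applications*, Combin. Probab. Comput. **18** (2009), 3–15.

[BRS] B. Barak, P. Raghavendra, and D. Steurer, *Rounding semidefinite programming hierarchies via global correlation*, Proc. FOCS (2011), 472–481.

[CDD] A. Cohen, W. Dahmen, and R. DeVore, *Compressed sensing and best k-term approximation*, J. Amer. Math. Soc. **22** (2009), 211–231.

[De] R. DeVore, *Deterministic constructions of compressed sensing matrices*, J. Complexity **23** (2007), 918–925.

[DIPW] K. Do Ba, P. Indyk, E. Price, and D.P. Woodruff, *Lower bounds for sparse recovery*, Proc. SODA (2010); arXiv:1106.0365.

[Do] D. Donoho, *Compressed sensing*, IEEE Trans. Inform. Theory **52** (2006), 1289–1306.

[FPRU] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, *The Gelfand widths of $\ell_p$-balls for $0<p\le1$*, J. Complexity **26** (2010), 629–640.

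[G] E.D. Gluskin, *The octahedron is badly approximated by random subspaces*, Funct. Anal. Appl. **20** (1986), 11–16.

[GG] A. Garnaev and E. Gluskin, *The widths of a Euclidean ball*, Soviet Math. Dokl. **30** (1984), 200–204.

[IR] P. Indyk and M. Ružić, *Near-optimal sparse recovery in the $L_1$ norm*, Proc. FOCS (2008), 199–207.

[K] B.S. Kashin, *Widths of certain finite-dimensional sets and classes of smooth functions*, Izv. Akad. Nauk SSSR, Ser. Mat. **41** (1977), 334–351.

[KT] B.S. Kashin and V.N. Temlyakov, *A remark on compressed sensing*, IMI Preprint 2007:08; Math. Notes **82** (2007), 748–755.

[LN] Y. Li and V. Nakos, *Deterministic heavy hitters with sublinear query time*, arXiv:1712.01971.

[NNW] J. Nelson, H.L. Nguyen, and D.P. Woodruff, *On deterministic sketching and streaming for sparse recovery and norm estimation*, Linear Algebra Appl. **441** (2014), 152–167; arXiv:1206.5725.
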